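# Random Node Initialization Cannot Replace an Order in Sum-Aggregation Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Graph Neural Network (GNN) with sum aggregation and global readout can express any query of the two-variable counting logic $\mathsf C^2$ on graphs of all sizes. Random node initialization (RNI) gives the nodes distinct values, and hence a linear order. Grohe (2021) asked whether GNNs with RNI express every query of *order-invariant* $\mathsf C^2$. We show that for standard sum-aggregation networks they do not. We give an order-invariant two-variable query on which every such network is, in the worst case, no better than a coin toss. This holds for any depth, width and real weights, for activations including ReLU, sigmoid, tanh and GELU, and for every initialization with finite moments of all orders. We then show that some restriction on the activations is necessary: with squaring and exponentiation, the answer becomes positive.

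## 1 Introduction

A GNN has a fixed set of parameters but runs on graphs of every size. It is therefore natural to ask which queries it expresses *uniformly*, with one network for all graphs. Barceló et al. (2020) showed that sum aggregation and global sum readout suffice for every query of $\mathsf C^2$, first-order logic with two variables and counting quantifiers.

A common way to gain expressive power is to attach a random vector to each node (Sato et al., 2021; Abboud et al., 2021). The network may use these vectors freely, provided that its answer is correct with high probability. Logic has a close analogue. An *order-invariant* formula may use a linear order on the nodes, provided that on every finite graph its truth value is the same for all orders. Grohe (2021, Question 6) asked whether the first mechanism subsumes the second:

> Can we express all Boolean or unary queries expressible by an order-invariant $\mathsf C^2$-formula by a GNN with random node initialisation?

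A negative answer requires more than showing that a fixed network cannot sort its random inputs. The query does not depend on the order, so the network may compute it in some other way, and sums give it strong tools. By summing random values, nodes with the same neighborhood obtain shared random bits. Repeated sums multiply counts, differences of these products can cancel exactly, and global sums amplify whatever remains.

We construct a query that defeats all of these tools. It is easy for an algorithm that can pick one *arbitrary* node from a set, which an order allows. A network that only takes sums cannot decide it.

The question does not fix the aggregation or activation functions. We work with sums, the setting of the theorem of Barceló et al., and answer it for both standard and unrestricted activations.

**Main Contributions:**

1. We define a query $\mathcal Q$ in order-invariant two-variable logic that uses no counting quantifiers.
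2. We prove that no sum-aggregation GNN with RNI and standard activations expresses $\mathcal Q$. Every such network gives almost the same output on some yes-instance and some no-instance.
3. We prove that with the activations ReLU, $t^2$ and $e^t$, the same architecture expresses all of order-invariant $\mathsf C^2$.

## 2 Related work

### 2.1 Expressivity with random initialization

RNI makes GNNs universal on graphs of bounded size (Abboud et al., 2021). Bounded-depth families of polynomial weight, with RNI and global readout, compute exactly the queries in $\mathsf{TC}^0$ (Grohe, 2024). Recurrent GNNs with RNI simulate polynomial-time algorithms on connected graphs (Rosenbluth and Grohe, 2025). In these results, either the network or the number of rounds grows with the graph.

### 2.2 Lower bounds for a fixed network

Zero-one and convergence laws constrain fixed networks on random graphs (Adam-Day et al., 2023, 2024). Our query is first-order, so it obeys a zero-one law itself (Fagin, 1976). Nerem et al. (2026) prove non-universality for random-feature networks whose Lipschitz constant is independent of the graph. That assumption does not cover unnormalized sums on graphs of unbounded degree.

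Soeteman et al. (2026) relate order-invariant logics to local GNNs that must be correct for *every* assignment of identifiers. Our lower bound allows bounded error and global readout. We know of no earlier lower bound for an order-invariant $\mathsf C^2$ query in this model.

Describing a deterministic GNN by polynomials in the parameters of a graph family is an established technique (Rosenbluth et al., 2023; Khalife, 2023). We use it with the random fluctuations as additional variables. Our replacement argument for monomials is in the spirit of extension axioms (Fagin, 1976).

### 2.3 Order-invariant two-variable logic

Zeume and Harwath (2016) showed that an invariantly used order strengthens two-variable logic. Bednarczyk and Grange (2025) study its complexity and compare it with first-order logic.

## 3 An order finds hidden cells

Graphs are finite, simple and undirected, with node labels $X,Z,U$. We call nodes with these labels *examples*, *attributes* and *rules*. A node *has* the attributes adjacent to it. An example *satisfies* a rule if it has all of the rule's attributes.

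**Definition 3.1 (Cell query).** A nonempty set $S$ of examples is a *cell* if there is a set $C$ of rules such that

1. $S$ is the set of all examples that satisfy every rule in $C$, and
2. every rule outside $C$ has an attribute that no member of $S$ has.

A graph belongs to $\mathcal Q$ if its set of examples is a union of at most three cells.

**Theorem 3.2.** *The query $\mathcal Q$ is defined by an order-invariant first-order sentence with two variables. It is also first-order definable without an order, using more variables.*

A cell can be reconstructed from any one of its members. The sentence therefore takes the least uncovered example, reconstructs and verifies its cell, and repeats this twice. All proofs are in Appendix A.

## 4 Theoretical analysis of random initialization

**Preliminaries.** Each node $v$ receives an independent vector $r_v\in\mathbb R^d$ from a fixed distribution $\nu$. We describe a *GNN with RNI* by listing its neurons $y_1,\dots,y_T$:

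$$
y_t(v)=\sigma_t\Big(\ell_t(\mathrm{lab}(v),r_v)+\sum_{s<t}\Big[\alpha_{ts}\,y_s(v)+\beta_{ts}\sum_{w\in N(v)}y_s(w)+\gamma_{ts}\sum_{w\in V}y_s(w)\Big]\Big).
\tag{1}
$$

Here $\ell_t$ is affine, all weights are real, and $y_T$ is the output. Any finite stack of layers that apply feedforward networks to a node's state, its neighborhood sum and the global sum has this form. So does a final sum pooling followed by a feedforward network.

The network *expresses* a query if there are $\varepsilon_0,\delta_0<1/2$ such that the following holds for every graph and node $v$. With probability at least $1-\delta_0$, we have $y_T(v)\ge1-\varepsilon_0$ if the query is true and $y_T(v)\le\varepsilon_0$ if it is false.

**Definition 4.1 (Standard network).** An activation $\sigma$ is *standard* if it is Lipschitz and there are affine functions $\sigma^+,\sigma^-$ with $|\sigma(t)-\sigma^\pm(t)|=O(|t|^{-k})$ as $t\to\pm\infty$, for every $k$. A GNN with RNI is *standard* if its activations are standard and all moments of $\nu$ are finite.

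This includes the identity, ReLU, leaky ReLU, sigmoid, tanh, ELU, softplus, GELU and SiLU, in any combination, with uniform or Gaussian initialization. Write $\mathrm{clip}(t)=\min(1,\max(0,t))$.

**Theorem 4.2.** *For every standard GNN with RNI and every $\varepsilon>0$, there are a graph $G^+\in\mathcal Q$ and an induced subgraph $G^-\notin\mathcal Q$ such that, when common nodes receive the same random vectors,*

$$
\Pr\Big[\big|\mathrm{clip}\,y_T^{G^+}(v)-\mathrm{clip}\,y_T^{G^-}(v)\big|\le\varepsilon\ \text{ for all }v\in V(G^-)\Big]\ge1-\varepsilon .
$$

*If all activations are piecewise linear with finitely many pieces, the clipped outputs can be made equal with this probability.*

The graphs consist of many *modules*, each proposing a partition of the examples into three parts. Only the last partition consists of cells, and $G^-$ omits the rules that witness this. We replace each node by many copies, making earlier modules much larger than later ones. The behavior of a neuron is then governed by the leading terms of a polynomial in the class sizes and their fluctuations. We show that the omitted rules never occur in these terms.

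**Corollary 4.3.** *No standard GNN with RNI expresses $\mathcal Q$, or the unary query "$v$ lies in a graph from $\mathcal Q$".*

Indeed, such a network would give a gap of at least $1-2\varepsilon_0$ with probability at least $1-2\delta_0$. Averaging the clipped output over many initializations does not help, since its two expectations differ by at most $2\varepsilon$.

## 5 Recovering the order with stronger activations

The restriction on activations in Theorem 4.2 cannot simply be dropped.

**Theorem 5.1.** *Let $\varphi$ be an order-invariant $\mathsf C^2$ formula with at most one free variable, and let $\delta>0$. There is a network (1), with $\nu$ uniform on $[0,1]$ and activations ReLU, $t^2$ and $e^t$, that on every graph outputs the truth value of $\varphi$ at all nodes with probability at least $1-\delta$.*

The network spreads the random values over exponentially separated scales. A fixed number of power sums then reveals how a node ranks among its neighbors, and among its non-neighbors, up to any fixed threshold.

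## 6 Conclusions

For sum-aggregation GNNs with global readout, the answer to Grohe's question is negative with standard activations and positive with unrestricted continuous ones. Although random initialization orders the nodes, a fixed standard network cannot obtain even the two-variable consequences that are common to all orders. Appendix B lists the variants that we do not settle.

## A Proofs

### A.1 Proof of Theorem 3.2

For an example $a$, let $C(a)$ be the set of rules it satisfies, and let $S(a)\ni a$ be the set of examples satisfying all of $C(a)$. If $a$ lies in a cell $S$ with witness $C$, the two conditions give $C=C(a)$ and $S=S(a)$. Hence distinct cells are disjoint, and $a$ lies in a cell exactly when $(S(a),C(a))$ meets condition 2. Quantifying over at most three examples gives a first-order definition of $\mathcal Q$.

For a formula $\alpha(x)$ defining a set of examples, put

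$$
\begin{aligned}
\mathrm{first}(x)&:=\alpha(x)\wedge\neg\exists y\,(y<x\wedge\alpha(y)),\\
\mathrm{has}(x)&:=Z(x)\wedge\exists y\,(\mathrm{first}(y)\wedge E(x,y)),\\
\mathrm{sat}(x)&:=U(x)\wedge\forall y\,(Z(y)\wedge E(x,y)\to\mathrm{has}(y)),\\
\mathrm{need}(x)&:=Z(x)\wedge\exists y\,(\mathrm{sat}(y)\wedge E(x,y)),\\
\mathrm{cell}_\alpha(x)&:=X(x)\wedge\forall y\,(\mathrm{need}(y)\to E(x,y)),\\
\mathrm{miss}(x)&:=Z(x)\wedge\neg\exists y\,(\mathrm{cell}_\alpha(y)\wedge E(x,y)),\\
\mathrm{ok}_\alpha&:=\exists x\,\alpha(x)\to\forall x\,\big(U(x)\wedge\neg\mathrm{sat}(x)\to\exists y\,(\mathrm{miss}(y)\wedge E(x,y))\big).
\end{aligned}
$$

A formula is applied to $y$ by exchanging the two variables. If $a$ is the least node satisfying $\alpha$, then $\mathrm{cell}_\alpha$ defines $S(a)$, and $\mathrm{ok}_\alpha$ says that $a$ lies in a cell. Let $\alpha_1=X$ and $\alpha_{i+1}=\alpha_i\wedge\neg\mathrm{cell}_{\alpha_i}$, and take the sentence

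$$
\mathrm{ok}_{\alpha_1}\wedge\mathrm{ok}_{\alpha_2}\wedge\mathrm{ok}_{\alpha_3}\wedge\neg\exists x\,\alpha_4(x).
$$

If it holds under some order, at most three cells cover the examples. Conversely, suppose the graph is in $\mathcal Q$. Under any order, each round with a remaining example passes its test and removes a new cell, so the sentence holds. ∎

### A.2 Proof of Theorem 4.2

Append a neuron so that $\sigma_T=\mathrm{clip}$. We define two template graphs, reduce the computation on their blow-ups to a coloring of the templates, and show that the two colorings agree.

#### The templates

For $m\ge1$, distinct $i,j\in\{1,2,3\}$ and $k\ge0$, introduce an attribute $z(m,i,j,k)$. It has *module* $m$, *block* $(m,i,j)$ and *index* $k$. Let $(\Omega,\mu)$ be a probability space with independent uniform variables $\pi_m\in\{1,2,3\}$ and independent fair coins $\xi_z\in\{\pm1\}$. For $z=z(m,i,j,k)$, define

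$$
\Omega_z=\{\pi_m=i\}\cup\{\pi_m\notin\{i,j\},\ \xi_z=1\}.
$$

Thus a block is entirely present when $\pi_m=i$, entirely absent when $\pi_m=j$, and decided by coins otherwise. Note that $\mu(\Omega_z)=1/2$.

Fix $H\ge2$ and sizes $K_m\ge2^m$ for $m\le H$. Let $\mathcal P_h$ consist of the atoms of positive measure generated by the events $\Omega_z$ with $m\le h$ and $k<K_m$. An atom determines $\pi_m$ for $m\le h$, because $\pi_m=i$ exactly when both attributes $z(m,i,j,0)$, $j\ne i$, are present.

The template $\mathcal T^+$ has the following nodes and edges.

- The attributes are the $z(m,i,j,k)$ with $m\le H$ and $k<K_m$.
- The examples are the atoms $x\in\mathcal P_H$. An example $x$ is adjacent to $z$ if $x\subseteq\Omega_z$.
- The rules are $u(m,i,e)$ for $m\le H$, $i\in\{1,2,3\}$ and $e\in\{0,1\}$. This rule is adjacent to both blocks $(m,i,j)$, $j\neq i$. It is also adjacent to each attribute of a module $m'>m$ whose index has $m$-th least significant binary digit $e$.

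The *home block* of $u(m,i,e)$ is $(m,i,j)$ with $j\equiv i+1\pmod 3$. The template $\mathcal T^-$ is obtained by deleting the rules of module $H$. A *blow-up* replaces each node by a nonempty class of copies and each edge by a complete bipartite graph.

**Lemma A.1.** *Every blow-up of $\mathcal T^+$ is in $\mathcal Q$, and no blow-up of $\mathcal T^-$ is.*

*Proof.* In $\mathcal T^+$, the examples satisfying $u(H,i,0)$ and $u(H,i,1)$ are exactly those with $\pi_H=i$. Every other rule has an attribute in some block $(H,j,i)$, and these examples have none there. This gives three cells covering the examples.

In $\mathcal T^-$, every rule has attributes in all six blocks of module $H$, so no example satisfies any rule. A cell would have $C=\emptyset$ and contain all examples. This violates condition 2, since every attribute belongs to some example. Both arguments are unaffected by taking copies. ∎

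Order the rules and attributes by module. Within a module, put the rules first and then the attributes by increasing index, breaking ties in the same way in every module. Earlier nodes are called *heavier*.

#### Polynomials and colors

A *color at time $t$* is a tuple $\kappa=(\mathrm{lab},\kappa_1,\dots,\kappa_t)$ with $\kappa_s\in\{-,0,+\}$. Write $\kappa|s$ for its truncation to time $s$, and put $\sigma_t^0=\sigma_t$. For $t\ge1$, define the Lipschitz function

$$
f_\kappa(r)=\sigma_t^{\kappa_t}\Big(\ell_t(\mathrm{lab},r)+\sum_{s<t}\alpha_{ts}f_{\kappa|s}(r)\Big).
$$

Let $\lambda_\kappa$ be the slope of $\sigma_t^{\kappa_t}$ if $\kappa_t\ne0$, and let $\lambda_\kappa=0$ otherwise. Choose an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_D$ for the span in $L^2(\nu)$ of $1$ and the finitely many $f_\kappa$.

Introduce variables $\theta_{c,a}$ for template nodes $c$ and $0\le a\le D$. In a blow-up they take the values

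$$
\theta_{c,a}=\sum_{v\text{ a copy of }c}\phi_a(r_v).\tag{2}
$$

Given a coloring $\chi_{t-1}$ at time $t-1$, with truncations $\chi_s$, define polynomials recursively by $B_s(c)=\lambda_{\chi_s(c)}A_s(c)$ and

$$
A_t(b)=\sum_{s<t}\Big[\alpha_{ts}B_s(b)+\sum_c\big(\beta_{ts}E(b,c)+\gamma_{ts}\big)\Big(\theta_{c,0}B_s(c)+\sum_a\langle f_{\chi_s(c)},\phi_a\rangle\theta_{c,a}\Big)\Big].\tag{3}
$$

Here $E(b,c)\in\{0,1\}$ denotes adjacency. These polynomials have degree at most $T$ and no constant term.

**Lemma A.2.** *There are functions $\Lambda_{t,q}$, independent of the template and of the coloring $\chi=\chi_{t-1}$, such that*

$$
A_t(b)=\sum_{q=1}^{T}\ \sum_{(c_p,a_p)_{p\le q}}\Lambda_{t,q}\Big(\chi(b);\,(\chi(c_p),a_p)_p;\,(E(c_p,c_{p'}))_{p,p'};\,(E(b,c_p))_p\Big)\prod_{p\le q}\theta_{c_p,a_p}.
$$

*Each $\Lambda_{t,q}$ is invariant under permuting the positions $p$ and is affine in its last vector argument. In particular, a monomial occurs exactly when $\Lambda_{t,q}$ is nonzero on a tuple listing its factors.*

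*Proof.* Use induction in (3). The terms $\alpha_{ts}B_s(b)$ have the stated form. Each other term adds a position for $c$. The adjacencies to $c$ used by $B_s(c)$ become adjacencies within the tuple, and $b$ enters only through the affine factor $\beta_{ts}E(b,c)+\gamma_{ts}$. Finally, average over permutations of the positions. ∎

If $c$ is the $p$-th lightest among the rules and attributes of $\mathcal T^+$, put $\omega_c=(2T+1)^p$. In both templates, substitute

$$
\begin{aligned}
\theta_{c,0}&=n^{2\omega_c},&\theta_{c,a}&=n^{\omega_c}g_{c,a}&&\text{for rules and attributes }c,\\
\theta_{x,0}&=\mu(x)n^2+n\,g_{x,0},&\theta_{x,a}&=n\,g_{x,a}&&\text{for examples }x,
\end{aligned}\tag{4}
$$

where $a\ge1$. A polynomial $A$ from (3) becomes a polynomial in $n$ with coefficients in $\mathbb R[g]$. Let $\operatorname{lc}(A)\in\mathbb R[g]$ be its top coefficient, with $\operatorname{lc}(0)=0$.

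The *weight* of a monomial in $\theta$ is a vector indexed by rules and attributes. Each factor $\theta_{c,0}$ adds $2$ to entry $c$, and each factor $\theta_{c,a}$ with $a\ge1$ adds $1$. Compare weights lexicographically, heaviest node first. The *leading part* of $A\neq0$ is the sum of its terms of maximum weight.

The leading part stays nonzero under (4). Indeed, the weight determines each exponent of $\theta_{c,0}$ from the other exponents, and the substitution for examples is invertible when $n\ne0$. Weight entries are at most $2T$, so a smaller weight loses a factor of at least $n^{2T+1}$, while example variables contribute degree at most $2T$. Consequently, **$\operatorname{lc}(A)$ is nonzero and is determined by the leading part alone**, without reference to the numbers $\omega_c$.

A real vector $g$ now defines colors. Let $\chi_0$ be the labels, and let

$$
\chi_t(b)=\big(\chi_{t-1}(b),\ \operatorname{sign}\operatorname{lc}(A_t(b))(g)\big).
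$$

We draw $g$ as follows. Let $W=(W_0,\dots,W_D)$ be independent Gaussian white noises on $(\Omega,\mu)$, so $\operatorname{Cov}(W_a(F),W_a(F'))=\mu(F\cap F')$. Put $g_{x,a}=W_a(x)$. For rules and attributes, let the $g_c\in\mathbb R^D$ be independent standard Gaussian vectors, independent of $W$.

**Lemma A.3.** *Suppose that, with probability at least $1-\varepsilon/2$, every node of $\mathcal T^-$ has the same color $\chi_T$ in both templates. Then some pair of blow-ups satisfies Theorem 4.2.*

*Proof.* For an integer $n$, take $n^{2\omega_c}$ copies of each rule or attribute $c$, and $\max(1,\lfloor\mu(x)n^2+nW_0(x)\rfloor)$ copies of each example $x$. Use the same sizes in both graphs. Equations (2) and (4) define a random vector $g^{(n)}$. The central limit theorem, applied conditionally on $W_0$, shows that $g^{(n)}$ converges in law to $g$.

Over all colorings of the two templates, only finitely many nonzero polynomials $\operatorname{lc}(A_t(b))$ arise. Their zero sets are closed and null, and the colors are locally constant outside them. Thus the vectors that avoid these zero sets and give equal colors form an open set of probability at least $1-\varepsilon/2$. Choose a compact subset $O$ whose interior has probability greater than $1-\varepsilon$.

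On $O$, the number of nodes is polynomially bounded in $n$. By the portmanteau theorem and the moment assumption, for large $n$ we have both $g^{(n)}\in O$ and $\max_v\|r_v\|\le\sqrt n$ with probability at least $1-\varepsilon$. On this event, for large $n$, each nonzero polynomial $A_t(b)$ has the sign recorded in its color and has magnitude $\Omega(n)$.

We claim that on this event, uniformly over copies $v$ of $b$,

$$
y_t(v)=f_{\chi_t(b)}(r_v)+B_t(b)+O(n^{-k})\qquad\text{for every }k.\tag{5}
$$

Assume (5) for earlier neurons. Summing polynomially many errors preserves their form. By (2) and (3), the argument of $\sigma_t$ in (1) is therefore, up to such an error,

$$
\ell_t(\mathrm{lab}(v),r_v)+\sum_{s<t}\alpha_{ts}f_{\chi_s(b)}(r_v)+A_t(b).
$$

If $A_t(b)$ is the zero polynomial, (5) follows because $\sigma_t$ is Lipschitz. Otherwise $A_t(b)$ dominates the other terms, which are $O(\sqrt n)$. Replacing $\sigma_t$ by the corresponding asymptote then gives (5). For piecewise linear activations, all errors are zero once $n$ is large.

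Both asymptotes of $\mathrm{clip}$ have slope zero, so $B_T=0$. Equal colors therefore give outputs within $\varepsilon$ for large $n$, and equal outputs in the piecewise linear case. Averaging over $W_0$ yields deterministic class sizes with the same probability bound. Lemma A.1 completes the proof. ∎

#### The colors agree

We first separate the randomness of the first $h$ modules from the rest. Let $\mathcal D_h$ consist of the vectors $W(P)$ for $P\in\mathcal P_h$, together with the $g_c$ of the template's rules and attributes in the first $h$ modules. For an attribute $z$ of a module $m>h$, with any index $k\ge0$, put

$$
\eta^h_z=\Big(\big(W(P\cap\Omega_z)-\tfrac12W(P)\big)_{P\in\mathcal P_h},\ g_z\Big).
$$

Let $\eta^h_m$ be the infinite family of these vectors in module $m$.

**Lemma A.4.** *The families $\eta^h_m$, $m>h$, are i.i.d. and independent of $\mathcal D_h$. Within a block, $\eta^h_z=\zeta+\eta'_z$, where $\zeta$ is common to the block and the $\eta'_z$ are i.i.d. nondegenerate Gaussian vectors independent of $(\mathcal D_h,\zeta)$.*

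*Proof.* For $z=z(m,i,j,k)$,

$$
1_P\big(1_{\Omega_z}-\tfrac12\big)=\tfrac12\,1_P\big(1_{\pi_m=i}-1_{\pi_m=j}\big)+\tfrac12\,1_P\,1_{\pi_m\notin\{i,j\}}\,\xi_z .
$$

Both summands have conditional mean zero given all other modules. The second summands, for distinct pairs $(P,z)$, are orthogonal to each other and to all first summands. They have squared norm $\mu(P)/12>0$. White noise maps orthogonal functions to independent Gaussians, and none of the inner products within a module depends on $m$. ∎

**Lemma A.5.** *For every $t\le T$ and $\varepsilon>0$, there are $h\ge0$, integers $L_m\ge2^m$ for $m\ge1$, and measurable maps $\Gamma,\Phi,\Psi$ with the following property. Let $H>\max(h,1)$, let $K_m=L_m$ for $m\le h$, and let $K_m\ge L_m$ for $h<m\le H$. With probability at least $1-\varepsilon$, all of the following hold in both templates.*

- **(a)** *$\chi_t(c)=\Gamma(\mathcal D_h,c)$ for rules and attributes of the first $h$ modules, and $\chi_t(x)=\Gamma(\mathcal D_h,P)$ for examples $x\subseteq P\in\mathcal P_h$.*
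- **(b)** *$\chi_t(z)=\Phi(\mathcal D_h,\ k\bmod2^h,\ \eta_z^h)$ for $z=z(m,i,j,k)$ with $m>h$.*
- **(c)** *$\chi_t(u(m,i,e))=\Psi(\mathcal D_h,i,\eta^h_m)$ for $m>h$.*

The maps are the same for both templates. Thus Lemma A.5, with $t=T$ and error $\varepsilon/2$, supplies the hypothesis of Lemma A.3 and proves Theorem 4.2.

*Proof.* We use induction on $t$.

**Base step.** Colors at time $0$ are labels, so $h=0$ works.

**Inductive step.** Apply the statement for $t$ with error $\varepsilon/4$. Call the right-hand sides of (b) and (c) *predicted colors*. They are defined for all $m>h$ and all $k\geq0$, and do not depend on the sizes of these modules. We may freely increase $L_m$ for $m>h$.

*Step 1: every block contains every attribute color.* Call a color *possible for a residue* $\rho$ if $\Phi(\mathcal D_h,\rho\bmod 2^h,\cdot)$ takes it on a set of positive Lebesgue measure. By Lemma A.4, almost surely every predicted attribute color is possible for its index.

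Fix a block in a module $m>h$ and condition on $(\mathcal D_h,\zeta)$. Its vectors $\eta_z^h$ are then i.i.d. with an everywhere positive density. So, almost surely, each residue modulo $2^{m-1}$ occurs in the block infinitely often with each color possible for it. Increase the $L_m$, using summable failure probabilities, so that the following holds with probability at least $1-\varepsilon/4$:

> In every block of every module $m>h$, each such pair of a residue and a predicted color occurs at least $T$ times among the indices $k<L_m$.

*Step 2: every long run of modules contains every rule color.* Given $\mathcal D_h$, the triples of predicted rule colors are i.i.d. over the modules $m>h$. Call a rule color *possible* if it occurs in this triple with positive conditional probability. Almost surely all predicted rule colors are possible.

Put $h'=h+(T+2)M$, and split the modules $h+1,\dots,h'$ into $T+2$ consecutive *stages* of length $M$. For large $M$, the following holds with probability at least $1-\varepsilon/4$:

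> In every stage, each possible rule color is predicted in at least $T$ modules other than the last one.

*Step 3: pass from $h$ to $h'$.* The predicted rule colors in modules $h<m\le h'$ are finitely many finite-valued functions of $\mathcal D_h$ and the infinite families $\eta_m^h$. By martingale convergence, we can increase these $L_m$ so that, with probability at least $1-\varepsilon/4$, these colors agree with functions of $\mathcal D_h$ and the vectors of index $k<L_m$. Fix $K_m=L_m$ for $m\le h'$, and assume $H>h'$.

Now $\mathcal D_{h'}$ determines $\mathcal D_h$ and the vectors just used. For attributes beyond module $h'$, the vector $\eta_z^{h'}$ determines $\eta_z^h$. Hence (a)–(c) hold for $\chi_t$ with $h'$ in place of $h$, on the intersection of the four events above. This event has probability at least $1-\varepsilon$, and we work on it from now on.

Call a rule or attribute *remote* if its module exceeds $h'$. For a remote rule $b=u(m,i,e)$, let $K^*(b)$ be the least integer with this property: below index $K^*(b)$, the home block of $b$ contains every residue modulo $2^{h'}$ with every predicted color possible for it. Then $K^*(b)\le K_m$ by Step 1. Moreover, $K^*(b)$ is a function of $(\mathcal D_{h'},i,\eta_m^{h'})$ that does not depend on $m$ or $e$.

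*Step 4: leading terms avoid remote nodes.*

**Claim.** *In either template, a monomial of the leading part of $A_{t+1}(b)$ has no remote factor, unless $b$ is a remote rule. In that case it has at most one, and that factor belongs to an attribute in the module of $b$ with index less than $K^*(b)$.*

List the factors as a tuple $(c_p,a_p)_{p\le q}$, so that $\Lambda=\Lambda_{t+1,q}$ is nonzero on it. We treat entries separately even if they name the same node. Suppose some entry is remote. Since $q\le T$, some stage contains neither $b$ nor any entry. Call a rule or attribute entry *early* if it lies before this stage and *late* if it lies after it. Remote entries are late.

We first fix *target bits* for the adjacencies to $b$. They are the true bits $E(b,c_p)$, except when $b$ is a rule after the stage. In that case, consider $\Lambda$ as a function of the bits of the late entries only. It is affine and nonzero at the true vector. So it is nonzero at the zero vector, or at a unit vector within the support of the true vector. Use that vector as the target for the late entries. In this case, call the late entry with target bit $1$, if there is one, *exceptional*. It is an attribute adjacent to $b$.

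We now construct a new tuple that has the same colors, indices $a_p$ and mutual adjacencies, and that realizes the target bits. Early entries stay fixed.

**Late rules.** By Step 2, send these to rules of the same colors in distinct modules of the stage, avoiding its last module $m^*$. By (c), either value of $e$ can be used. If $b$ is an attribute after the stage, exactly one value gives adjacency to $b$, so choose $e$ to match the target. For any other $b$, neither the old rule nor the new rule is adjacent to $b$.

**Late attributes.** If $b$ is an example, let $i$ be its value of $\pi_{m^*}$. Otherwise let $i=1$. Fix $j\ne i$. Send a non-exceptional late attribute to block $(m^*,j,i)$ if $b$ is an example and the target bit is $0$, and to block $(m^*,i,j)$ otherwise. Send the exceptional attribute to the home block of $b$. These choices realize the target bits when $b$ is an example or a rule after the stage. When $b$ is an attribute, these bits are all $0$.

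Choose each new index as follows. For every module before the stage, copy the corresponding binary digit of the old index. This preserves the residue modulo $2^h$, the adjacencies to early rules, and the adjacency to $b$ if $b$ is a rule before the stage. For every module that received a late rule, set the corresponding digit so as to reproduce the old adjacency with that entry.

By Step 1, there are distinct attributes with these digits and the old colors. If $b$ is remote, choose the exceptional image with index less than $K^*(b)$. This is possible because only the first $h'$ digits are constrained.

**Examples.** In each example entry, set $\pi_{m^*}$ to the value outside $\{i,j\}$. All attributes of the blocks $(m^*,i,j)$ and $(m^*,j,i)$ are then decided by separate coins. Set these coins to reproduce the old adjacencies to the entries moved there. If there is an exceptional entry, do the same for the home block of $b$. Leave all other modules unchanged. The result is an atom of positive measure with the same adjacencies to the early entries and to $b$. It has the same color by (a).

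The new tuple lies in the same template, since no image is a rule of module $H$. By Lemma A.2, its monomial occurs in $A_{t+1}(b)$. If any entry was moved into the stage, the weight is unchanged before the stage and has become positive within it. The weight has then increased, contradicting maximality.

Hence the only late entry is an exceptional attribute $z$, and it is remote. By maximality, its image is not heavier than $z$. The image lies in the module of $b$, while $z$ is adjacent to $b$ and so lies in that module or a later one. Therefore $z$ lies in the module of $b$, the rule $b$ is remote, and the index of $z$ is at most that of its image. This proves the Claim.

*Step 5: compute the new sign.* Delete from $A_{t+1}(b)$ all monomials that the Claim excludes. This leaves the leading part unchanged. The leading part, together with $b$, involves at most one remote attribute $z$, since all its monomials have the same weight.

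By Lemma A.2 and (a), a coefficient of the leading part depends on an example entry only through the atom $P\in\mathcal P_{h'}$ containing it and, if $z$ exists, its membership in $\Omega_z$. Thus example variables occur only through their sums over the sets $F=P$, or over the sets $F=P\cap\Omega_z$ and $F=P\setminus\Omega_z$. These sets are disjoint and nonempty, so the sums can be treated as independent indeterminates.

Under (4), the sums become $\mu(F)n^2+nW_0(F)$ and $nW_a(F)$. Here $\mu(P\cap\Omega_z)=\mu(P)/2$, and $W(F)$ is determined by $\mathcal D_{h'}$ and $\eta_z^{h'}$. The new sign is therefore determined by these vectors and by the time-$t$ colors, adjacencies and order of $b$ and the surviving nodes. There are three cases.

- **$b$ is not remote.** There is no $z$. Everything is determined by $\mathcal D_{h'}$ and $b$, or by $\mathcal D_{h'}$ and the atom of $\mathcal P_{h'}$ containing $b$ if $b$ is an example.
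- **$b$ is a remote attribute.** Then $z=b$. Its adjacencies to surviving rules are determined by $k\bmod2^{h'}$. Its module and block play no further role.
- **$b=u(m,i,e)$ is a remote rule.** It is adjacent to no node of the first $h'$ modules. The number $K^*(b)$ and all the data of the surviving attributes of module $m$ are determined by $(\mathcal D_{h'},i,\eta_m^{h'})$, in the same way for every $m$ and $e$.

These measurable prescriptions do not depend on $H$, on the sizes of remote modules, or on the choice of template. They give (a)–(c) for $\chi_{t+1}$ with $h'$. ∎

### A.3 Proof of Theorem 5.1

We combine the formula induction of Barceló et al. (2020), the use of RNI as an order (Grohe, 2024), and the power-sum encoding of sets (Zaheer et al., 2017).

Squaring gives multiplication, and a global sum gives the number $n$ of nodes. With probability at least $1-\delta$, all gaps $|r_u-r_v|$ between distinct nodes are at least $\delta/n^2$. Assume this, and order the nodes by $r_v$. Let $q\ge1$ bound the counting thresholds in $\varphi$, and compute

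$$
w_v=\exp\big((q+2)n^3r_v/\delta\big).
$$

Then $w_v\ge1$, and $u>v$ implies $w_u\ge2n^qw_v$.

Suppose node $v$ holds the sums $\sum_{u\in S}w_u^j$ for $1\le j\le q$, where $v\notin S$. Newton's identities give the elementary symmetric polynomials $e_0=1,e_1,\dots,e_q$ of these weights. We claim that for $1\le k\le q$,

$$
\mathrm{clip}(e_k-w_ve_{k-1})=\mathbf 1\big[\text{at least }k\text{ members of }S\text{ exceed }v\big].
$$

If $|S|<k$, then $e_k=0$ and the claim holds. Otherwise, let $\Pi_j$ be the product of the $j$ largest weights, and let $w^*$ be the $k$-th largest. We have $\Pi_j\le e_j\le n^q\Pi_j$ for $j\le k$.

- If $w^*>w_v$, then $e_k-w_ve_{k-1}\ge\Pi_{k-1}(w^*-n^qw_v)\ge1$.
- If $w^*<w_v$, then $e_k-w_ve_{k-1}\le\Pi_{k-1}(n^qw^*-w_v)\le0$.

Replacing $r_v$ by $1-r_v$ handles the members of $S$ below $v$. So $v$ can compute both counts, capped at $q$.

Now proceed by induction over subformulas with at most one free variable. Atoms and Boolean operations are immediate. In $\exists^{\ge k}y\,\psi(x,y)$, the formula $\psi$ is a Boolean combination of $x=y$, $E(x,y)$, order comparisons, and formulas with at most one free variable whose values are already available.

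For each truth assignment to the formulas in $y$, consider the neighbors of $v$ that realize it, and the non-neighbors other than $v$ that realize it. The power sums of the first set are neighborhood sums. Those of the second are global sums minus neighborhood sums minus the term of $v$.

The resulting capped counts, together with the truth values at $v$, determine the truth value of the quantified formula. This is a function on a fixed finite set, so a ReLU network computes it. The network thus evaluates $\varphi$ under the chosen order, and order-invariance completes the proof. ∎

## B Future work

Theorem 4.2 concerns the networks in (1). It does not cover networks that combine sums with mean or maximum aggregation, or messages that depend jointly on sender and receiver. With standard activations, we leave the question open for those architectures. Our graphs are also very large, and the proof gives no useful rate. It would be interesting to determine how fast a standard network must grow to express $\mathcal Q$ on graphs with $n$ nodes.
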